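# A Counting Proof of the Basis Structure Theorem for Pairwise Energy Minimization with Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Průša's theorem on the simplex bases of the linear programming relaxation of pairwise energy minimization with binary variables. The theorem says that each component of the dependency graph of a basis is either a tree with one root, or has one cycle and no root. It also locates the nonbasic variables on which a unary variable depends. We obtain both statements from one dimension bound, without solving any equations along paths or cycles. The proof covers all bases, feasible or not, and uses only elementary linear algebra. We then derive the two accompanying theorems on the simplex tableau.

## 1. Introduction

Many labeling tasks in computer vision ask for the minimum of a sum of unary and pairwise functions of binary variables. The problem is NP-hard, and its linear programming (LP) relaxation is a standard tool for attacking it.

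Průša [8] showed that the simplex method for this relaxation can be run on the input graph, with no tableau stored. His algorithm rests on a structure theorem [8, Theorem 4]. Every basis defines a *dependency graph* whose components are rooted trees or have a single cycle, and the tableau row of a unary variable can be found by walking to the root, or to the cycle and around it. His proof first restricts the local configurations by perturbing feasible solutions. It then computes the rows along paths and cycles, which involves a parity condition, and infers the shape of the components from the uniqueness of these rows.

Components of this shape are familiar from bases of generalized networks [3, 1] and signed graphs [9, 2]. Michini and Sassano [6] use a graph description of bases for the fractional stable set polytope, which is isomorphic to a face of the relaxation. For the relaxation itself, Padberg [7] proved that the vertices are half-integral, and Lindgren *et al.* [5] characterized them by frustrated cycles. These two results concern vertices, and a degenerate vertex does not determine its basis.

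In this paper we prove the structure theorem by counting. We list some independent linear forms and observe that any $t$ objects carry at most $t$ of them. Applied to a component, this bound gives its shape. Applied to a path together with its root or cycle, the equality case gives the dependencies. The argument needs no formulas for the rows, no parity condition and no reduction to a network problem.

Comparing the numbers of equations and unknowns in a component is the classical idea behind generalized network bases [3, 1]. Setting aside one basis constraint per pairwise term also appears in the pivot bounds of Del Pia and Xu [4]. The local identities we use are those of [8]. Our contribution is to carry out the count directly on forms in the nonbasic variables, where independence is evident, and to draw the whole theorem from it. We also verify that the roots are exactly the two configurations displayed in [8].

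The reader needs only the notion of a *basis* of a linear program. None of the results cited above is used in the proofs.

## 2. Binary energy minimization and its LP relaxation

We keep the terminology of [8]. Let $V$ be a finite set of *objects* and $E\subseteq\binom V2$ a set of *object pairs*. A *labeling* gives each object $u$ a label $k_u\in\{0,1\}$, and its energy is

$$\sum_{u\in V}\theta_{u;k_u}+\sum_{\{u,v\}\in E}\theta_{uv;k_uk_v}.$$

The LP relaxation has two variables $x_{u;k}$ in each object, called *nodes*. It has four variables $x_{uv;k\ell}=x_{vu;\ell k}$ in each object pair, called *edges*. The *end-nodes* of $x_{uv;k\ell}$ are $x_{u;k}$ and $x_{v;\ell}$. The relaxation minimizes $\langle\boldsymbol\theta,\mathbf x\rangle$ subject to $\mathbf x\ge\mathbf 0$ and

$$x_{uv;k0}+x_{uv;k1}=x_{u;k},\qquad x_{u;0}+x_{u;1}=1 \tag{1}$$

for every object $u$, neighbor $v$ of $u$, and label $k$.

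Each labeling gives a solution of (1), in which the variables $x_{u;k_u}$ and $x_{uv;k_uk_v}$ equal one and all others equal zero. We write $\bar k=1-k$.

## 3. Counting argument – preparation

Let $\mathcal B$ be a basis and let $\mathcal N$ index the nonbasic variables. This means that every choice of real values for the nonbasic variables extends to exactly one solution of (1). The extension is given by the simplex tableau,

$$x_i=b_i-\sum_{j\in\mathcal N}a_{ij}x_j,\qquad i\in\mathcal B. \tag{2}$$

The variable $x_i$ *depends* on $x_j$ if $a_{ij}\ne0$. The basis is *feasible* if all $b_i\ge0$.

We regard every variable as an affine function on $\mathbb R^{\mathcal N}$. Equations (1) then become identities between functions. The nonbasic variables and the constant function $1$ are linearly independent.

There are $2|V|+4|E|$ variables. The rank of (1) is at most $|V|+3|E|$, because one of the four equations of an object pair follows from the other three and the equations of its two objects. Hence

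$$|\mathcal N|\ge|V|+|E|. \tag{3}$$

## 4. Structure of basis

The theorem is stated in terms of the following notions from [8].

- An object $u$ is a *dependency root* if each basic node of $u$ depends only on the other node of $u$ and on edges in object pairs containing $u$.
- An object pair is a *dependency object pair* if it has exactly two nonbasic edges and they have no common end-node.
- The *dependency graph* $D$ consists of all objects and all dependency object pairs. Its component containing $u$ is denoted by $D_u$.

An *anchor* at $u$ is either a nonbasic node $x_{u;k}$, or two nonbasic edges $x_{uv;k0},x_{uv;k1}$ of one object pair. These are the configurations said in [8] to establish a root.

We refer to anchors and dependency object pairs together as *ties*. To each tie we assign a *form* $f$ in its nonbasic variables, which by (1) can also be written in terms of nodes:

| tie | form $f$ | $f$ in terms of nodes |
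|---|---|---|
| anchor at $u$, one node | $x_{u;k}$ | $x_{u;k}$ |
| anchor at $u$, two edges | $x_{uv;k0}+x_{uv;k1}$ | $x_{u;k}$ |
| dependency object pair $\{u,v\}$ | $x_{uv;k\ell}-x_{uv;\bar k\bar\ell}$ | $x_{u;k}-x_{v;\bar\ell}$ |

Table 1. Ties and their forms. In the last row, fix either order of the two nonbasic edges.

**Lemma 1.** *An object is a dependency root if and only if there is an anchor at it.*

*Proof.* If $u$ has an anchor with form $f$, its nodes are $f$ and $1-f$, so $u$ is a root.

Suppose $u$ has no anchor. Then both its nodes are basic. Moreover, whichever label $k$ we give to $u$, each neighbor $v$ has a label $\ell$ for which $x_{uv;k\ell}$ is basic. Complete these choices to a labeling, once for $k=0$ and once for $k=1$. The two resulting solutions of (1) vanish on all nonbasic edges in object pairs containing $u$, yet they differ in $x_{u;0}$. So $u$ is not a root. □

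**Theorem 2** ([8, Theorem 4]). *Let $\mathcal B$ be any basis of the LP relaxation of a binary energy minimization $(V,E,\boldsymbol\theta)$. Every component of $D$ is of one of two kinds:*

- *a tree with exactly one dependency root, which has exactly one anchor;*
- *a graph with exactly one cycle and no dependency root.*

*For $u\in V$, let $P_u$ be the shortest path in $D_u$ from $u$ to the root or the cycle. A basic node of $u$ depends only on the nonbasic edges in the object pairs of $P_u$, and on*

- *the variables of the root's anchor, if $D_u$ is a tree;*
- *the nonbasic edges in the object pairs of the cycle, otherwise.*

*Proof.* Consider an object pair with $r$ nonbasic edges. Its four edges sum to $1$, so $r\le3$. It yields no tie if $r\le1$, and one tie if $r=2$. If $r=3$, it yields two anchors, whose forms are $p+q$ and $p+q'$ for its three nonbasic edges $p,q,q'$. Thus each object pair yields at least $r-1$ ties, and each nonbasic node yields one. By (3),

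$$\text{number of ties}\ \ge\ |\mathcal N|-|E|\ \ge\ |V|. \tag{4}$$

Distinct forms share no nonbasic variable, except for the couples $p+q$, $p+q'$, which are independent. So all the forms, together with $1$, are linearly independent.

Say that a tie *lies in* $W\subseteq V$ if it is an anchor at an object of $W$, or a dependency object pair with both objects in $W$. By Table 1, its form then belongs to

$$\operatorname{span}\big(\{1\}\cup\{x_{w;0}\mid w\in W\}\big).$$

This space contains all nodes of $W$ and has dimension at most $|W|+1$. Therefore:

> $(*)$ At most $|W|$ ties lie in $W$. If $|W|$ ties lie in $W$, then every node of $W$ is a linear combination of their forms and $1$.

First apply $(*)$ to the components of $D$. Each tie lies in exactly one of them, so (4) forces every component to have exactly as many ties as objects. A component with $t$ objects is connected, so at least $t-1$ of its $t$ ties are dependency object pairs. If there are $t-1$, it is a tree with exactly one anchor. If there are $t$, it has exactly one cycle and no anchor. By Lemma 1, this proves the first part.

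Now take the object pairs of $P_u$ and add the root's anchor or the object pairs of the cycle. Let $W$ consist of the objects of $P_u$ and of the cycle, if there is one. We have taken exactly $|W|$ ties, all lying in $W$. By $(*)$, the nodes of $u$ are linear combinations of their forms and $1$. This proves the second part. □

## 5. Structure of simplex tableau

The proof of the main theorem is complete. The algorithm of [8] uses two further theorems, which we now derive. The substitutions in this section follow [8].

**Theorem 3** ([8, Theorem 5]). *For any basis, a basic edge of an object pair $e=\{u,v\}$ depends only on nonbasic variables in $e$, in $D_u$ and $D_v$, and in the anchors of these two components.*

*Proof.* We have seen that there are exactly $|V|$ ties. An object pair with $r=0$ would make the first inequality in (4) strict, so $e$ has a nonbasic edge $p=x_{uv;k\ell}$. By (1), its other edges are

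$$x_{u;k}-p,\qquad x_{v;\ell}-p,\qquad 1-x_{u;k}-x_{v;\ell}+p. \tag{5}$$

Apply Theorem 2 to the basic nodes in (5). □

**Theorem 4** ([8, Theorem 6]). *For any basis, all coefficients $a_{ij}$ in (2) belong to $\{0,\pm\frac12,\pm1,\pm2\}$. If the basis is feasible, all $b_i$ belong to $\{0,\frac12,1\}$.*

*Proof.* By Table 1 and (1), each node at one end of a dependency object pair equals a node at the other end, plus or minus the form of that pair. Hence a node of $u$ equals a node $y$ in the last object of $P_u$, plus a signed sum of the forms along $P_u$.

If that object is a root, then $y$ is $f$ or $1-f$, where $f$ is the form of its anchor. Otherwise, going once around the cycle gives $y=y'+s$, where $y'\in\{y,1-y\}$ and $s$ is a signed sum of the forms on the cycle. Independence gives $s\ne0$, so $y'=1-y$ and $y=(1+s)/2$.

For $j\in\mathcal N$, put $\lambda_j=\frac12$ if $x_j$ is an edge in an object pair on a cycle of $D$, and $\lambda_j=1$ otherwise. The forms along $P_u$ share no variable with each other, or with $f$ or $s$. So in every node, the constant term is in $\{0,\frac12,1\}$ and the coefficient of $x_j$ is in $\{0,\pm\lambda_j\}$.

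Now consider a basic edge of an object pair $e$. If $e$ has a nonbasic edge other than $x_j$, use it as $p$ in (5). The coefficient of $x_j$ is then in $\{0,\pm\lambda_j,\pm2\lambda_j\}$. Otherwise $x_j$ is the only nonbasic edge of $e$. It then occurs in no form, hence in no node, and (5) gives the coefficient $\pm1$.

Finally, (5) shows that the constant terms of edges are also integer multiples of $\frac12$. For a feasible basis, all constant terms lie in $[0,1]$ by (1). □

## 6. Conclusion

We have derived the basis structure of the binary LP relaxation from one dimension bound. A set of objects carries no more ties than it has objects, and when equality holds, those ties determine its nodes. Explicit substitution along paths and cycles is needed only for the numerical values in the tableau.

The argument is specific to two labels. Each object then contributes a single dimension, so a spanning tree of a component uses all its ties but one. The remaining tie either makes a root or closes a cycle.
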